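# Convergence rates of confidence bands for convex median curves using Hoeffding's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_1,\ldots,Y_n$ be independent responses whose medians lie on an unknown convex curve $f$. Dümbgen's confidence band for $f$, obtained by inverting a multiscale sign-test, shrinks at rate $n^{-1/2}$ where $f$ is linear, and at rate $(\log(n)/n)^{\beta/(2\beta+1)}$ where $f$ has Hölder exponent $\beta\in(1,2]$. We give a short proof of this theorem under its original assumptions. One argument yields both rates and both boundaries, and its only probabilistic tool is Hoeffding's inequality.

## 1. Introduction

Consider fixed design points $x_1\le\cdots\le x_n$ and independent random variables $Y_1,\ldots,Y_n$ such that $f(x_i)$ is a median of $Y_i$. The function $f:\mathbb R\to[-\infty,\infty]$ is unknown and convex, that is, it has a convex epigraph. For this model Dümbgen [3] constructed a confidence band $(\hat L,\hat U)$ with guaranteed level $1-\alpha$, and his main theorem gives its rates of convergence.

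The proof in [3], which is the only one we know of, controls the test statistics uniformly over all straight lines, and then over a second infinite family of convex functions. It relies on exponential inequalities for empirical processes indexed by Vapnik–Červonenkis classes. Boundedness of the critical values comes from the multiscale theory of Dümbgen and Spokoiny [7] together with Donsker's theorem.

None of these results is needed. Signs are monotone, so if a local test rejects $f+\epsilon$ as too large on some interval, it also rejects every function lying above $f+\epsilon$ on that interval. We therefore test just the two fixed curves $f\pm\epsilon$, once in each cell of a fixed partition. A three-point convexity inequality then bounds both $\hat U$ and $\hat L$. The linear and the Hölder case differ only in the number of cells.

Several ingredients have precedents. From [3] we keep the lower bound for the mean of a local statistic and the idea of bounding $\hat L$ by way of $\hat U$. Chord arguments for convex bands in Gaussian models appear in Dümbgen [2, Section 4.2] and Davies et al. [1, Section 5.2.2]. The latter authors also bound the extrema of an accepted curve on fixed intervals [1, Section 3.2]. Our geometric step is a variant of a lemma of Dümbgen et al. [4], by which a concave function far from a smooth one at a point is far from it on an interval. For isotonic curves see Dümbgen and Johns [5] and Dümbgen and Lüthi [6]; the second paper uses Hoeffding's inequality for its critical values. All these papers other than [3] concern different procedures, and the rates in [1] and [6] for linear or constant pieces contain a logarithmic factor.

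Section 2 recalls the band, and Section 3 states and proves the theorem. Section 4 gives a direct proof that the critical values are bounded, the fact which [3] takes from the literature.

## 2. Definition of the test statistic and the band

All definitions are those of [3]. Put $\underline{\mathrm{sign}}(v):=1$ for $v>0$ and $\underline{\mathrm{sign}}(v):=-1$ for $v\le0$. Functions act on vectors such as $\mathbf x=(x_i)_{i=1}^n$ and $\mathbf Y=(Y_i)_{i=1}^n$ component-wise. Let $\psi(x):=(1-|x|)^+$ and $\Gamma(u):=(2\log(e/u))^{1/2}$. For $\boldsymbol\sigma\in\{-1,1\}^n$ and integers $1\le d\le(n+1)/2$, $1\le j\le n$, set

$$
T_{d,j}(\boldsymbol\sigma):=\beta_d\sum_{i=1}^n\psi\Big(\frac{i-j}{d}\Big)\sigma_i,
\qquad
T_o(\boldsymbol\sigma):=\max_{d,j}\Big(T_{d,j}(\boldsymbol\sigma)-\Gamma\Big(\frac{2d-1}{n}\Big)\Big),
$$

where $\beta_d^{-2}:=\sum_{|i|<d}\psi(i/d)^2=(2d^2+1)/(3d)$. Note that $\beta_d\ge d^{-1/2}$ and $\sum_{|i|<d}\psi(i/d)=d$.

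Fix $\alpha\in(0,1)$ and let $\boldsymbol\xi$ be uniformly distributed on $\{-1,1\}^n$. The critical value $\kappa=\kappa(n,\alpha)$ is the smallest $(1-\alpha)$-quantile of $\max\{T_o(\boldsymbol\xi),T_o(-\boldsymbol\xi)\}$. It satisfies

$$
\sup_n\kappa(n,\alpha)<\infty; \tag{1}
$$

see Section 4. The band is given pointwise by

$$
\begin{aligned}
\hat U&:=\sup\big\{\text{convex } g:\ T_o(\underline{\mathrm{sign}}(g(\mathbf x)-\mathbf Y))\le\kappa\big\},\\
\hat L&:=\inf\big\{\text{convex } g:\ g\le\hat U,\ T_o(\underline{\mathrm{sign}}(\mathbf Y-g(\mathbf x)))\le\kappa\big\}.
\end{aligned}
$$

We call the members of these two sets *upper* and *lower candidates*, respectively.

The only result we quote is the inequality of Hoeffding [8, Theorem 2]. If $Z_1,\ldots,Z_r$ are independent with $|Z_i|\le c_i$ and $\sum_i c_i^2\le1$, then

$$
\mathbb P\Big(\max_{\ell\le r}\sum_{i=1}^{\ell}(Z_i-\mathbb EZ_i)\ge u\Big)\le e^{-u^2/2}\qquad\text{for }u>0. \tag{2}
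$$

This is its standard maximal form, in which Doob's inequality replaces Markov's. The maximum is used only in Section 4. By the choice of $\beta_d$, inequality (2) applies to $\pm T_{d,j}(\boldsymbol\sigma)$ whenever $\boldsymbol\sigma$ has independent components.

## 3. Asymptotic properties

Now let $x_i=x_{n,i}$ and $Y_i=Y_{n,i}$ form a triangular array. The assumptions of [3] refer to a fixed interval $[a,b]$ with $-\infty<a<b<\infty$.

(A1) Write $M_n(B):=n^{-1}\#\{i:x_i\in B\}$. For some $c>0$, every sequence of intervals $[a_n,b_n]\subset[a,b]$ with $a_n<b_n$ and $\liminf_n\log(b_n-a_n)/\log n>-1$ satisfies

$$
\liminf_{n\to\infty}\frac{M_n[a_n,b_n]}{b_n-a_n}\ge c.
$$

(A2) There is a fixed function $H$ with $\lim_{r\to0+}H(r)/r>0$ such that, whenever $x_i\in[a,b]$ and $r>0$,

$$
\min\big\{\mathbb P(Y_i<f(x_i)+r),\ \mathbb P(Y_i>f(x_i)-r)\big\}\ge\frac{1+H(r)}2 .
$$

**Theorem 1** (Dümbgen [3])**.** *Assume (A1) and (A2).*

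*(a) If $f$ is linear on $[a,b]$ and $a<a'<b'<b$, then*

$$
\sup_{[a,b]}(f-\hat L)^+ +\sup_{[a',b']}(\hat U-f)^+=O_p(n^{-1/2}).
$$

*(b) If $f$ is differentiable on $[a,b]$ with $|f'(x)-f'(y)|\le L|x-y|^{\beta-1}$ there, for some $L>0$ and $\beta\in(1,2]$, then*

$$
\sup_{[a,b]}(f-\hat L)^+ +\sup_{[a+\delta_n,b-\delta_n]}(\hat U-f)^+=O_p\big(\rho_n^{\beta/(2\beta+1)}\big),
$$

*where $\rho_n:=\log(n+1)/n$ and $\delta_n:=\rho_n^{1/(2\beta+1)}$.*

**The partition.** Cut $[a,b]$ into $m$ consecutive closed cells $I_1,\ldots,I_m$ of length $h:=(b-a)/m$.

- In case (a), take a fixed $m\ge10$ with $h\le\min(a'-a,b-b')$, and put $L:=0$, $\beta:=2$.
- In case (b), take $m:=\lceil(b-a)/\delta_n\rceil$, so that $h\le\delta_n$ and $h/\delta_n\to1$.

Throughout the proof $n$ is sufficiently large; in particular, $m\ge10$. For a constant $K>0$ let

$$
d:=\lfloor cnh/4\rfloor,\qquad \epsilon:=K\big(\log(m)/d\big)^{1/2},\qquad w:=L(4h)^\beta .
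$$

In case (a), $\epsilon+w=O(n^{-1/2})$. In case (b), $\epsilon+w=O\big((\rho_n/\delta_n)^{1/2}+\delta_n^\beta\big)=O\big(\rho_n^{\beta/(2\beta+1)}\big)$. So it suffices to find, for each $\alpha'>0$, a constant $K$ such that with probability at least $1-\alpha'$,

$$
\hat U\le f+\epsilon+w\ \text{ on }[a+h,b-h]
\qquad\text{and}\qquad
\hat L\ge f-3(\epsilon+w)\ \text{ on }[a,b]. \tag{3}
$$

*Proof of Theorem 1, step I: testing two curves.* The ratio $\log h/\log n$ tends to $0$ or to $-1/(2\beta+1)$. Hence (A1), applied to a cell with the fewest design points, shows that every cell contains at least $cnh/2\ge 2d-1$ of them. For each $k$ fix an index $j(k)\in[d,n+1-d]$ such that $x_i\in I_k$ whenever $|i-j(k)|<d$. Since $(2d-1)/n$ is of exact order $1/m$, it follows from (1) that

$$
\Gamma\Big(\frac{2d-1}{n}\Big)+\kappa\le C(\log m)^{1/2},
$$

where $C$ depends on neither $n$ nor $K$.

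Consider the two sign vectors

$$
\boldsymbol\sigma^+:=\underline{\mathrm{sign}}(f(\mathbf x)+\epsilon-\mathbf Y),
\qquad
\boldsymbol\sigma^-:=\underline{\mathrm{sign}}(\mathbf Y-f(\mathbf x)+\epsilon).
$$

Fix $0<\gamma<\lim_{r\to0+}H(r)/r$. As $\epsilon\to0$, assumption (A2) gives $\mathbb E\sigma_i^\pm\ge H(\epsilon)\ge\gamma\epsilon$ whenever $x_i\in[a,b]$. Therefore

$$
\mathbb E\,T_{d,j(k)}(\boldsymbol\sigma^\pm)\ge\beta_d\,d\,\gamma\epsilon\ge\gamma K(\log m)^{1/2}.
$$

For $K>C/\gamma$, inequality (2) shows that the $2m$ inequalities

$$
T_{d,j(k)}(\boldsymbol\sigma^\pm)>\Gamma\Big(\frac{2d-1}{n}\Big)+\kappa,\qquad k=1,\ldots,m, \tag{4}
$$

all hold outside an event of probability at most $2m^{1-(\gamma K-C)^2/2}$. Because $m\ge10$, a large constant $K$ makes this at most $\alpha'$. Assume (4) from now on.

If $g\ge f+\epsilon$ throughout $I_k$, then $\underline{\mathrm{sign}}(g(x_i)-Y_i)\ge\sigma_i^+$ for all $x_i\in I_k$. The weights in $T_{d,j(k)}$ are nonnegative and vanish unless $x_i\in I_k$, so by (4) such a $g$ is not an upper candidate. Comparing with $\boldsymbol\sigma^-$ shows likewise that no lower candidate satisfies $g\le f-\epsilon$ throughout $I_k$. Thus:

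(U) For each upper candidate $g$, every cell contains a point where $g-f<\epsilon$.

(L) For each lower candidate $g$, every cell contains a point where $g-f>-\epsilon$.

*Proof of Theorem 1, step II: three points.* Let $x,z\in[a,b]$ with $|z-x|\le4h$, and let $y=(1-\lambda)x+\lambda z$ with $\lambda\in[0,1]$. By the mean value theorem there are $\zeta,\zeta'$ between $x$ and $z$ such that

$$
(1-\lambda)f(x)+\lambda f(z)-f(y)=\lambda(1-\lambda)(z-x)\big(f'(\zeta)-f'(\zeta')\big)\le w .
$$

So for convex $g$ and real numbers $p,q$, the difference $\Delta:=g-f$ satisfies

$$
\Delta(x)\le p,\quad\Delta(z)\le q\quad\Longrightarrow\quad\Delta(y)\le(1-\lambda)p+\lambda q+w. \tag{5}
$$

*The bound for $\hat U$.* Let $g$ be an upper candidate and $y\in[a+h,b-h]$, say $y\in I_k$ with $1<k<m$. By (U) there are points $x\in I_{k-1}$ and $z\in I_{k+1}$ at which $\Delta<\epsilon$. Then (5) yields $\Delta(y)\le\epsilon+w$. This is the first half of (3).

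*The bound for $\hat L$.* Let $g$ be a lower candidate and $x\in I_k$. By symmetry we may assume that $x\le(a+b)/2$. By (L) there is a point $y\in I_{k+1}$ with $\Delta(y)>-\epsilon$. Since $m\ge10$, the point $z:=2y-x$ satisfies

$$
a+h\le y\le z\le x+4h\le b-h.
$$

Hence $\Delta(z)\le\hat U(z)-f(z)\le\epsilon+w$. If $\Delta(x)\le-3(\epsilon+w)$, then (5) with $\lambda=1/2$ would give $\Delta(y)\le-\epsilon$, a contradiction. This proves the second half of (3). □

## 4. An auxiliary bound for the critical values

It remains to verify (1). We round each pair $(d,j)$ to a grid whose mesh depends on the scale. This device goes back to Lévy's modulus of continuity for Brownian motion, and Rivera and Walther [9] use grids with this order of mesh for scan statistics. For the triangular kernel one rounding suffices, because its increments are plain sums of the $\xi_i$. The notation of Section 3 is no longer in force.

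*Proof of (1).* Put $\xi_i:=0$ for $i\notin\{1,\ldots,n\}$, and write

$$
B_{d,j}:=\sum_i(d-|i-j|)^+\xi_i=\tau_d\,T_{d,j}(\boldsymbol\xi),
\qquad
\tau_d:=d/\beta_d=\big((2d^3+d)/3\big)^{1/2}.
$$

Then

$$
B_{d,j}-B_{d-1,j}=\sum_{|i-j|<d}\xi_i,
\qquad
B_{d,j+1}-B_{d,j}=\sum_{j<i\le j+d}\xi_i-\sum_{j-d<i\le j}\xi_i. \tag{6}
$$

Fix $t\ge1$. For an integer $k\ge1$ let $N:=ne^{1-k}$ and $u:=\sqrt{2k}+t$, and let $\mathcal D_k$ be the set of integers $d$ with $N/e<2d-1\le N$. These sets cover all scales occurring in $T_o$. Consider a nonempty $\mathcal D_k$, so that $N\ge1$. Its elements satisfy

$$
d\le N,\qquad \tau_d\ge N^{3/2}/16,\qquad \Gamma((2d-1)/n)\ge\sqrt{2k}.
$$

Form a grid of pairs $(d,j)$ by keeping every $\lceil N/u\rceil$-th element of $\mathcal D_k$ and of $\{1,\ldots,n\}$, starting with the smallest. As $u>2$, it has at most $\lceil u\rceil\lceil ue^{k-1}\rceil\le u^2e^k$ points. Also cut $\{1,\ldots,n\}$ into at most $e^k$ consecutive blocks of length $\lceil N\rceil\le2N$, the last one possibly shorter. By (2), outside an event of probability at most $(u^2+2)e^{k-u^2/2}$, both of the following hold:

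(i) $T_{d,j}(\boldsymbol\xi)\le u$ at every grid point.

(ii) The sum of the $\xi_i$ over any initial segment of a block has modulus at most $u\sqrt{2N}$.

Assume (i) and (ii). A sum of at most $N$ consecutive $\xi_i$ involves at most two blocks, so it is a signed combination of at most three sums as in (ii). For $d\in\mathcal D_k$, the two increments in (6) are therefore at most $3u\sqrt{2N}$ and $6u\sqrt{2N}$, respectively. Any pair $(d,j)$ with $d\in\mathcal D_k$ is reached from a grid point $(d',j')$ by at most $N/u$ upward steps in each coordinate. Since $\tau_{d'}\le\tau_d$,

$$
B_{d,j}\le\tau_{d'}u+9\sqrt2\,N^{3/2}\le\tau_d(u+204).
$$

Consequently $T_{d,j}(\boldsymbol\xi)-\Gamma((2d-1)/n)\le t+204$.

Now sum the exceptional probabilities over $k$. Using $u^2+2\le8kt^2$ and $k-u^2/2\le-\sqrt{2k}-t^2/2$, we obtain

$$
\mathbb P\big(T_o(\boldsymbol\xi)>t+204\big)\le8t^2e^{-t^2/2}\sum_{k\ge1}ke^{-\sqrt{2k}} .
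$$

The series converges, so the right-hand side is at most $\alpha/2$ for some $t$ depending only on $\alpha$. Since $-\boldsymbol\xi$ has the same distribution as $\boldsymbol\xi$, it follows that $\kappa(n,\alpha)\le t+204$ for all $n$. □
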